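# Thompson Sampling with Implicit Feedback Has No Efficient Substitute, Assuming LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

A user clicks on an item only after examining it and finding it relevant, and the learner observes only the click. In the examination-click (E-C) bandit of Qi et al., both events follow logistic models. Thompson sampling has low regret there when it uses the exact posterior. Whether an efficiently computable approximation keeps this guarantee was left open. We show that none does, assuming that learning with errors (LWE) is hard for polynomial-size circuits. Our instances have a correctly specified Gaussian prior and i.i.d. arm sets that are independent of the parameter.

First, for every horizon $T\ge d^2$ that is polynomial in the dimension $d$, we give instances with $\mathrm{poly}(T)$ arms on which every polynomial-time policy has Bayesian regret at least $0.9T$. Exact Thompson sampling has regret at most $d^{c_0}$ on them, where $c_0$ is an absolute constant.

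Second, we give instances with two arms per round on which exact Thompson sampling has regret $O(\sqrt{dT\log T})$. Every polynomial-time policy that acts greedily on a parameter drawn before seeing the arms has regret at least $T/d^{c_0}$ on them, at every polynomial horizon.

The second separation extends, with other polynomial factors, to every analytic multi-index model that is not a monotone generalized linear model. This extension requires that arms may carry known offsets and that the drawn parameter is polynomially bounded.

## 1 Introduction

Recommendation and advertising systems learn mostly from clicks. Under the examination hypothesis [2], a missing click has two possible causes: the user did not look at the item, or the user looked and did not like it. A learner that confuses the two can have linear regret. Qi et al. [1] therefore model the click probability as the product of two logistic functions, one for examination and one for relevance.

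Their treatment has two parts. They prove a Bayesian regret bound $O(|\mathcal A|+\sqrt{d|\mathcal A|T\log T})$ for Thompson sampling with the exact posterior, where $\mathcal A$ is the arm set. They also give a fast algorithm that starts from a Gaussian prior and samples from a variational approximation of the posterior. The bound does not cover the algorithm, and they leave regret under the approximate posterior as an open problem.

One might expect a better analysis or a better approximation to close this gap. We prove that neither can, under the LWE assumption.

- **No efficient policy of any kind matches Thompson sampling (Theorem 1).** For any polynomial horizon $T\ge d^2$, there are instances with $\mathrm{poly}(T)$ arms on which every efficient policy has regret at least $0.9T$. The regret of exact Thompson sampling is at most a fixed polynomial in $d$.
- **Approximate Thompson sampling fails with two arms per round (Theorem 2).** The prior is $N(0,I_d)$ and the contexts lie in the unit ball. Every efficient policy that draws a parameter and then acts greedily loses at least $d^{-c_0}$ per round, over every polynomial horizon. The parameter may be computed in any way.
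- **The same holds for other analytic models (Theorem 3).** The second lower bound holds for every analytic multi-index model with known offsets, except monotone generalized linear models. Here the drawn parameter must be polynomially bounded.

The proofs use an ambiguity of implicit feedback itself. If a feature enters both logistic factors, clicks reveal its two weights but not which factor each weight belongs to. With $n$ such features, there are $n$ hidden signs. We add $\Theta(n/\log n)$ arms with random features. Their click rates determine all the signs. However, no efficient observer can distinguish these arms from others whose click rates leave most of the signs undetermined.

The results are asymptotic. The constant $c_0$ is large, and we have not optimized it.

## 2 Related Works

Approximate Thompson sampling is known to work under convexity assumptions. Abeille and Lazaric [3] show that suitably inflated Gaussian samples suffice for linear models, and for generalized linear models whose link has slope bounded below. Mazumdar et al. [4] analyze Langevin samplers under log-concavity. On the negative side, Phan et al. [5] and Huang et al. [6] construct particular approximations that are close to the posterior in a divergence and still have linear regret. Those constructions leave open that another efficient approximation succeeds. Our lower bounds apply to all of them.

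A second line of research concerns the hardness of inference. Fitting very small networks to worst-case data is NP-hard [7], but this does not apply to a parameter drawn from the learner's prior independently of the contexts. Gupta et al. [8] prove that posterior sampling is hard by encoding a one-way function in the prior, whereas our prior is Gaussian. Intersections of polynomially many halfspaces are cryptographically hard to learn [9], and recent work gives subexponential algorithms for two halfspaces [10]. We neither assume nor prove that predicting an intersection of two halfspaces is hard. Golowich et al. [11] cryptographically separate exploration from prediction in specially constructed block MDPs. We know of no earlier computational lower bound for E-C bandits.

We use several existing ideas. The ambiguity between the two factors is the labeling problem of partially observed binary choice models [12]. Replacing an injective map by an indistinguishable lossy one is due to Peikert and Waters [13]. Lossy LWE matrices appear in Goldwasser et al. [14] and Micciancio and Peikert [15]. Converting residues into Gaussian entries relies on lattice smoothing [16], as in the reductions of Vafa and Vaikuntanathan [17]. Logistic arm sets in which almost no arm is ever clicked appear in Dong et al. [18]. Our contribution is to show that hidden examination, a Gaussian prior and contexts independent of the parameter already produce such a map, and to derive the consequences for regret.

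## 3 Problem Setup

An arm is a context vector $\mathbf x=(\mathbf x_C,\mathbf x_E)\in\mathbb R^d$. Under the parameter $\theta=(\theta_C,\theta_E)$, it is clicked with probability
$$f_\theta(\mathbf x)=\rho(\mathbf x_C^{\mathsf T}\theta_C)\,\rho(\mathbf x_E^{\mathsf T}\theta_E),\qquad \rho(t)=\frac1{1+e^{-t}}.$$
The first factor models relevance and the second models examination. The true parameter $\theta^*$ is drawn from a known Gaussian prior. In round $t$, the learner is offered a set $\mathcal A_t\subset\mathcal A$, plays an arm $\mathbf x_t\in\mathcal A_t$, and observes only whether it is clicked. The sets $\mathcal A_t$ are i.i.d. and independent of $\theta^*$. The Bayesian regret is
$$\mathrm{BayesRegret}(T,\pi)=\sum_{t=1}^T\mathbb E\Big[\max_{\mathbf x\in\mathcal A_t}f_{\theta^*}(\mathbf x)-f_{\theta^*}(\mathbf x_t)\Big].$$
Our arm sets are built from a random matrix $G$. It is drawn once, independently of $\theta^*$, and given to the learner. The expectation includes $G$.

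A policy is *efficient* if it is computed by randomized circuits of size polynomial in $d$. The circuits receive $G$, the names of the offered sets and the past clicks, and they output names of arms. When $T$ and $|\mathcal A|$ are polynomial in $d$, this includes every algorithm with running time $\mathrm{poly}(d,|\mathcal A|,T)$.

A *sampling policy* computes a random vector $\tilde\theta_t\in\mathbb R^d$ before seeing $\mathcal A_t$. It then plays a maximizer of $f_{\tilde\theta_t}$ over $\mathcal A_t$, breaking ties uniformly. Exact Thompson sampling, denoted $\pi^{TS}$, draws $\tilde\theta_t$ from the posterior. Algorithm 1 of [1] is also a sampling policy, because the law of its sample does not depend on $\mathcal A_t$. So are Laplace, Langevin, bootstrap and ensemble methods that act on one sampled parameter per round.

A quantity is *negligible* if it decays faster than every inverse polynomial.

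**Assumption 1 (LWE).** Let $P$ be any polynomial and let $q$ be a prime with $\kappa\le q\le P(\kappa)$. Draw $y,z_1,\dots,z_{P(\kappa)}$ independently and uniformly from $\mathbb Z_q^\kappa$. Let the $\xi_i$ be independent $N(0,\kappa)$ variables rounded to integers. Then circuits of size $P(\kappa)$ distinguish the pairs $(z_i,\ y^{\mathsf T}z_i+\xi_i \bmod q)$ from uniform pairs with advantage negligible in $\kappa$, uniformly in $q$.

This is the standard non-uniform LWE assumption with polynomial modulus. Regev [19] reduced worst-case lattice problems to LWE by a quantum reduction.

Circuits read polynomially many bits of each real input. Our reductions sample Gaussians and evaluate fixed analytic functions. With polynomially many bits, these operations introduce negligible statistical error, so we treat them as exact. Logarithms are natural, $\circ$ denotes the coordinatewise product, and all statements are for sufficiently large dimension.

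## 4 Construction

### 4.1 Probe arms and hidden signs

Let $d=2n+2$. Write $\theta_C^*=(u_0,u)$ and $\theta_E^*=(v_0,v)$, where $u,v\sim N(0,I_n)$ and all coordinates are independent. Define
$$m=\frac{u+v}2,\qquad g=\frac{u-v}2,\qquad r_i=|g_i|,\qquad s_i=\operatorname{sign}(g_i),\qquad \Lambda=(u_0,v_0,m,r).$$
The vectors $m$ and $g$ are independent $N(0,I_n/2)$. Hence $s$ is uniform on $\{\pm1\}^n$ and independent of $\Lambda$. Since $u=m+r\circ s$ and $v=m-r\circ s$, flipping $s_i$ exchanges $u_i$ and $v_i$.

Fix the parameters
$$\varepsilon=10^{-4},\quad \ell=\Big\lfloor\frac{\varepsilon n}{8\log n}\Big\rfloor,\quad \gamma=12^{-n/\ell},\quad \alpha=n^{-4},\quad \beta=\gamma^2n^{-20}.$$
Because $n/\ell=O(\log n)$, both $1/\gamma$ and $1/\beta$ are bounded by fixed powers of $n$. Let $\mathcal D$ be the law of an $\ell\times n$ matrix whose entries are independent standard Gaussians conditioned to lie in $[-n,n]$. Draw $G\sim\mathcal D$ and denote its rows by $G_j$. There are at most $3n$ *probe arms*, of two types:

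- *Pair probes:* $\mathbf x_C=\mathbf x_E=\pm\alpha(0,e_i)$ for $i\le n$, where $e_i$ is the $i$-th unit vector.
- *Sum probes:* $\mathbf x_C=\alpha(0,G_j)$ and $\mathbf x_E=0$ for $j\le\ell$.

A pair probe is clicked with probability $\rho(\pm\alpha u_i)\rho(\pm\alpha v_i)$, which does not depend on $s$. A sum probe is clicked with probability $\rho(\alpha G_ju)/2$, which depends on $s$ only through $G(r\circ s)$.

### 4.2 The many-arm instance

Fix a block length $k\le n$ and $B=\lfloor n/k\rfloor$ disjoint blocks $I\subset\{1,\dots,n\}$ of size $k$. The intercepts $u_0$ and $v_0$ have prior $N(-0.3k,1)$. Block $I$ has $2^k$ arms,
$$\mathbf x_C=(1,\sigma),\qquad \mathbf x_E=(1,-\sigma),$$
where $\sigma_i\in\{\pm1\}$ for $i\in I$ and $\sigma_i=0$ otherwise. With probability $1/n$, a round offers a single uniformly random probe. Otherwise it offers all arms of a uniformly random block.

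### 4.3 The two-arm instance

Here the prior is $N(0,I_d)$. Put $\mu=\beta/n$. The arm set consists of the probes and the *calibration arms*
$$\mathbf x_C=(h,0),\qquad \mathbf x_E=(h',0),\qquad h,h'\in\mu\mathbb Z\cap[-\tfrac12,\tfrac12].$$
Each round offers two arms drawn independently and uniformly from $\mathcal A$. All contexts have norm at most one, and $|\mathcal A|\le 2/\mu^2$ is polynomial in $d$.

## 5 Regret Analysis

We first show that $G$ determines the signs but is indistinguishable from a matrix that does not. The regret bounds follow from this. All proofs are in the appendices.

**Proposition 1.**

(a) Fix $r\in\mathbb R^n$. With probability at least $1-2^{-n}$ over $G\sim\mathcal D$, the following holds for all $m,\tilde u\in\mathbb R^n$, $s\in\{\pm1\}^n$ and $\zeta\ge0$, where $u=m+r\circ s$. If every $\tilde u_i$ is within $\zeta$ of $m_i+r_i$ or $m_i-r_i$, and $\|G(\tilde u-u)\|_\infty\le\zeta$, then
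$$\|\tilde u-u\|_\infty\le 3n^2\zeta/\gamma .$$

(b) Suppose Assumption 1 holds, and let $P$ be a polynomial. For every $r\in[n^{-2},n]^n$ there is a law $\mathcal D_r$ on $\ell\times n$ matrices with entries in $[-n,n]$ that has two properties.

1. Polynomial-size circuits distinguish $\mathcal D_r$ from $\mathcal D$ with negligible advantage, uniformly in $r$.
2. Except with negligible probability over $G\sim\mathcal D_r$, there is a set $W\subset\{\pm1\}^n$ with $|W|\le e^{\varepsilon n}$ such that every $s\in\{\pm1\}^n$ has a representative $w(s)\in W$ satisfying
$$\|G(r\circ(s-w(s)))\|_\infty\le 1/P(n).$$

**Remark 1.** The law $\mathcal D_r$ depends on $r$, but the actual law $\mathcal D$ does not. This is why our contexts can be independent of $\theta^*$. The law $\mathcal D$ also does not depend on $P$, so the same probes stay hard at every polynomial precision.

**Theorem 1.** There are absolute constants $c_0,c_1$ with the following property. Let $d^2\le T\le\mathrm{poly}(d)$ and $c_1\log(nT)\le k\le n$. On the many-arm instance:

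(i) $\mathrm{BayesRegret}(T,\pi^{TS})\le d^{c_0}$.

(ii) Under Assumption 1, every efficient policy $\pi$ has $\mathrm{BayesRegret}(T,\pi)\ge0.9\,T$.

**Remark 2.** With $k=\lceil c_1\log(nT)\rceil$, there are $T^{O(1)}$ arms and the contexts have norm $O(\sqrt{\log T})$. An efficient policy can then enumerate all arms, so the difficulty does not lie in maximizing over them. Some polynomial dependence of $|\mathcal A|$ on $T$ is necessary, since UCB without features has regret $O(|\mathcal A|+\sqrt{|\mathcal A|T\log T})$. With $k=n$, a single instance with exponentially many arms works for all polynomial horizons.

**Theorem 2.** On the two-arm instance:

(i) $\mathrm{BayesRegret}(T,\pi^{TS})\le\sqrt{dT(2+\log T)}$ for all $T$.

(ii) Under Assumption 1, for every $T\le\mathrm{poly}(d)$, every efficient sampling policy $\pi$ has $\mathrm{BayesRegret}(T,\pi)\ge T/d^{c_0}$, where $c_0$ is an absolute constant.

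**Remark 3.** Take $T$ to be a large power of $d$. Under Assumption 1, no efficient sampling policy then satisfies a bound $\mathrm{poly}(d,|\mathcal A|)\,T^{1-c}$ with $c>0$. In particular, the bound of [1] cannot be transferred to any efficient approximate posterior. Saturation of the logistic function plays no role here: the regret is incurred on an event where all true logits lie in $[-2,2]$. The restriction to sampling policies is necessary on this instance, again because of UCB.

**Remark 4.** Both theorems depend on examination being hidden. If it were observed, the likelihood would be a product of logistic likelihoods. The posterior would then be log-concave and could be sampled approximately in polynomial time [20].

Our last result concerns general multi-index models. Fix a real-analytic function $F:\mathbb R^p\to(0,1)$. An arm is now a pair $(X,b)\in\mathbb R^{p\times d}\times\mathbb R^p$, and it is clicked with probability $F(X\theta+b)$. Call $F$ a *monotone generalized linear model* if $F(y)=\phi(\omega^{\mathsf T}y)$ for some vector $\omega$ and some monotone $\phi$.

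**Theorem 3.** Suppose $F$ is not a monotone generalized linear model, and let $R(d)\ge d$ be a polynomial. There are a constant $c=c(F,R)$ and instances with prior $N(0,I_d)$, bounded features and offsets, and two i.i.d. arms per round, such that:

(i) $\mathrm{BayesRegret}(T,\pi^{TS})\le d^{c}\sqrt{T\log T}$ for all $T\ge2$.

(ii) Under Assumption 1, for every $T\le\mathrm{poly}(d)$, every efficient sampling policy with $\|\tilde\theta_t\|_\infty\le R(d)$ has Bayesian regret at least $T/d^{c}$.

**Remark 5.** The exception in Theorem 3 is the class in which efficient sampling policies are known, given a lower bound on the slope of the link [3]. Theorem 2 is not a special case of Theorem 3. In the E-C model, $X$ is block diagonal and there are no offsets, and Theorem 2 places no bound on $\tilde\theta_t$.

## 6 Conclusion

Under LWE, the gap between exact and efficient Thompson sampling in E-C bandits cannot be closed. With many arms, it separates Thompson sampling from every efficient policy. With two arms per round, it separates Thompson sampling from every efficient policy that acts on one sampled parameter. A correct Gaussian prior and i.i.d. contexts are therefore not enough to justify approximate posterior sampling.

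Two questions remain. One is whether the per-round loss in Theorem 2 can be made independent of $d$. The other is which natural conditions on the contexts make sampling tractable.

## Appendix A Proof of Proposition 1

### A.1 The design determines the signs

An unconditioned Gaussian matrix has all entries in $[-n,n]$ with probability at least $1/2$. Its product with a fixed $y\ne0$ has independent $N(0,\|y\|_2^2)$ coordinates. Hence
$$\mathbb P_{G\sim\mathcal D}\big(\|Gy\|_\infty<\gamma\|y\|_2\big)\le2\gamma^\ell=2\cdot12^{-n}.$$
By a union bound, with probability at least $1-2\cdot4^{-n}\ge1-2^{-n}$,
$$\|G(r\circ z)\|_\infty\ge\gamma\|r\circ z\|_2\qquad\text{for all }z\in\{0,\pm1\}^n.\tag{1}$$

Choose $s'\in\{\pm1\}^n$ such that $u'=m+r\circ s'$ satisfies $\|\tilde u-u'\|_\infty\le\zeta$. Each row of $G$ has $\ell_1$-norm at most $n^2$, so $\|G(u'-u)\|_\infty\le(1+n^2)\zeta$. Applying (1) to $z=(s'-s)/2$ gives $\|u'-u\|_2\le(1+n^2)\zeta/\gamma$. The triangle inequality proves part (a). $\square$

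### A.2 An indistinguishable lossy design

Let $\kappa=\lfloor\sqrt n\rfloor$, and let $q$ be a prime between $\max\{P(n),n\}$ and twice that number. For a matrix $G$, define the integer matrix
$$N_{ji}=\lfloor q\,n^3r_iG_{ji}\rfloor .$$

*Lifting residues.* For a standard Gaussian $X$, the variable $n^3r_iX$ has standard deviation at least $n$. By Poisson summation, the density of its fractional part differs from one by at most $2\sum_{a\ge1}e^{-2\pi^2a^2n^2}$. Conditioning on $|X|\le n$ has a negligible effect. So under $\mathcal D$, the matrix $N\bmod q$ is within negligible total variation distance of uniform. Moreover, each entry takes each residue with probability at least $1/(2q)$.

Given $H\in\mathbb Z_q^{\ell\times n}$, define its *lift* to be a draw of $G\sim\mathcal D$ conditioned on $N\equiv H\pmod q$. Rejection sampling with $2qn$ trials per entry produces the lift in polynomial time, with negligible failure probability. The lift of a uniform $H$ is within negligible distance of $\mathcal D$.

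*Definition of $\mathcal D_r$.* Let $Y\in\mathbb Z_q^{\ell\times\kappa}$ and $Z\in\mathbb Z_q^{\kappa\times n}$ be uniform. Let $\Xi$ be an $\ell\times n$ matrix of independent rounded $N(0,\kappa)$ variables. Define $\mathcal D_r$ as the law of the lift of $H=YZ+\Xi\bmod q$.

Each row of $H$ consists of $n$ LWE samples with its own secret. By Assumption 1 and a hybrid argument over the rows, $H$ is indistinguishable from uniform. With $r$ hardwired, lifting is a polynomial-size randomized circuit. This proves property 1.

*Counting.* Except with negligible probability, all entries of $\Xi$ are at most $\kappa$ in absolute value. For $s\in\{\pm1\}^n$, put $a(s)=(N-\Xi)s\in\mathbb Z^\ell$. Then
$$\|q\,n^3G(r\circ s)-a(s)\|_\infty\le n(1+\kappa)\le n^2.\tag{2}$$
Since $a(s)\equiv Y(Zs)\pmod q$, the vector $a(s)$ lies in one of at most $q^\kappa$ residue classes. Since $\|G(r\circ s)\|_\infty\le n^3$, we also have $\|a(s)\|_\infty\le2qn^6$. The number of possible values of $a(s)$ is therefore at most
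$$q^\kappa(4n^6+1)^\ell\le e^{O(\sqrt n\log n)}\,n^{7\ell}\le e^{\varepsilon n}.$$
Let $W$ contain one sign vector for each value of $a(s)$. By (2), two sign vectors with the same value satisfy $\|G(r\circ(s-s'))\|_\infty\le2/(qn)\le1/P(n)$. This proves property 2. $\square$

## Appendix B Unpredictability and identification

We state the first lemma generally enough to use it for Theorem 3 as well.

**Lemma 1.** Suppose $\theta^*$ is determined by a pair $(\Lambda,s)$ with $s\in\{\pm1\}^n$, and $r$ is a function of $\Lambda$. Suppose that, with probability $1-o(1)$, $\Lambda$ satisfies the following conditions:

- $r\in[n^{-2},n]^n$;
- $\max_{s'}\mathbb P(s=s'\mid\Lambda)\le(2/3)^n$;
- for every $G$ with entries in $[-n,n]$, replacing any $s$ by any $s'$ changes each arm's click probability by at most $\|G(r\circ(s-s'))\|_\infty$.

Then under Assumption 1, an efficient policy that is also given $\Lambda$ outputs $s$ after $T\le\mathrm{poly}(n)$ rounds with probability $o(1)$. The bound is uniform over circuits of a given polynomial size.

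*Proof.* Fix a value of $\Lambda$ satisfying the conditions. For each $s$, a polynomial-size circuit with $\theta^*$ hardwired can take $G$ as input, simulate the interaction, and check the policy's output. By Proposition 1(b) with $P(n)\ge nT$, we may therefore draw $G$ from $\mathcal D_r$ at negligible cost. The matrix $G$ is still independent of $s$ given $\Lambda$. Fix $G$ and $W$.

Generate the clicks by comparing click probabilities with independent uniform variables. With the same uniforms, offered sets and policy coins, the runs under $s$ and under $w(s)$ differ with probability at most $T/P(n)\le1/n$.

Once this randomness is fixed, the runs under the vectors $w\in W$ produce a list of at most $|W|$ outputs. The list does not depend on $s$. So it contains $s$ with probability at most $e^{\varepsilon n}(2/3)^n=o(1)$. $\square$

In Section 4.1, the first condition holds with probability $1-O(1/n)$ and the second always holds.

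**Lemma 2.** In the setting of Section 4.1, the following holds with probability at least $1-2^{1-n}$ over $(\theta^*,G)$. We have $\|u\|_\infty,\|v\|_\infty\le n$. Moreover, every $\tilde\theta=((\tilde u_0,\tilde u),(\tilde v_0,\tilde v))$ with $|f_{\tilde\theta}-f_{\theta^*}|\le\beta$ on all probes satisfies
$$\|\tilde u-u\|_\infty\le n^{-3},\qquad\|\tilde v-v\|_\infty\le n^{-3}.$$

*Proof.* The norm bounds fail with probability at most $2^{-n}$. Assume they hold, together with the event of Proposition 1(a). Then all true logits of probes are at most $1/n$ in absolute value.

Fix $i$. Put $a=\tanh(\alpha u_i/2)$ and $b=\tanh(\alpha v_i/2)$, and define $\tilde a,\tilde b$ in the same way from $\tilde\theta$. The two pair probes have click probabilities $f_\pm=(1\pm a)(1\pm b)/4$, so
$$a+b=2(f_+-f_-),\qquad ab=2(f_++f_-)-1 .$$
Under $\tilde\theta$, the sum and the product each change by at most $4\beta$. Consequently,
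$$|(\tilde a-a)(\tilde a-b)|=|(\tilde a+\tilde b-a-b)\tilde a+ab-\tilde a\tilde b|\le8\beta .$$
Thus $(\tilde a,\tilde b)$ is within $7\sqrt\beta$ of $(a,b)$ or of $(b,a)$, coordinatewise. All these numbers lie in $[-\frac12,\frac12]$, where $2\operatorname{artanh}$ is $3$-Lipschitz. So $(\tilde u_i,\tilde v_i)$ is within $\zeta=21\sqrt\beta/\alpha$ of $(u_i,v_i)$ or of $(v_i,u_i)$.

A sum probe has click probability $(1+\tanh(\alpha G_ju/2))/4$. The same Lipschitz bound gives $|G_j(\tilde u-u)|\le12\beta/\alpha\le\zeta$.

Proposition 1(a) now gives $\|\tilde u-u\|_\infty\le3n^2\zeta/\gamma$. We also have $\|\tilde u+\tilde v-u-v\|_\infty\le2\zeta$. So both errors are at most $5n^2\zeta/\gamma=105n^{-4}\le n^{-3}$. $\square$

## Appendix C Proof of Theorem 1

Call a parameter *typical* if $u_0,v_0\in[-0.32k,-0.28k]$ and every block $I$ satisfies
$$\sum_{i\in I}r_i\ge0.5k,\qquad\sum_{i\in I}r_i^2\le k,\qquad\Big|\sum_{i\in I}s_im_i\Big|\le0.05k .$$
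We have $\mathbb Er_i=1/\sqrt\pi>0.56$ and $\mathbb Er_i^2=1/2$, and the last sum is $N(0,k/2)$. By Chernoff bounds, $\theta^*$ is atypical with probability at most $8ne^{-ck}$ for an absolute constant $c>0$. We take $c_1\ge100$ large enough that this is at most $1/(nT)$.

The block arm $\sigma$ has the two logits
$$u_0+\sigma^{\mathsf T}g+\sigma^{\mathsf T}m\qquad\text{and}\qquad v_0+\sigma^{\mathsf T}g-\sigma^{\mathsf T}m.\tag{3}$$
For a typical parameter, the arm that agrees with $s$ on its block has both logits at least $0.13k$. Hence every block contains an arm with click probability at least $1-2e^{-0.13k}$.

### C.1 Exact Thompson sampling

Let $n_0=\lceil n/\beta^2\rceil$ and $t_0=6n^2n_0$. Each probe is offered with probability at least $1/(3n^2)$ per round. By the Chernoff and Hoeffding inequalities, the following event has probability at least $1-e^{-n/3}$: every probe is played at least $n_0$ times by round $t_0$, and its click rate over its first $n_0$ plays is within $\beta/2$ of $f_{\theta^*}$.

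Fix $t>t_0$. Jointly with $G$ and the history before round $t$, the sample $\tilde\theta_t$ has the same law as $\theta^*$. So with the same probability, these click rates are within $\beta/2$ of $f_{\tilde\theta_t}$. For the same reason, $\tilde\theta_t$ is typical with probability at least $1-1/(nT)$.

Suppose that both parameters are typical, that both fit the click rates, and that the event of Lemma 2 holds. In a block round, the chosen arm has $f_{\tilde\theta_t}\ge1-2e^{-0.13k}$. Its logits under $\tilde\theta_t$ are therefore at least $0.13k-\log4$. Passing to $\theta^*$ changes each logit by at most $0.04k+kn^{-3}$. So both true logits are at least $0.08k$, and the regret is at most $2e^{-0.08k}$. Probe rounds have no regret.

The expected regret in round $t$ is thus at most
$$2e^{-0.08k}+\frac2{nT}+2e^{-n/3}+2^{1-n}\le\frac1T,$$
where we used $n\ge k\ge c_1\log(nT)$. The total regret is at most $t_0+1\le d^{c_0}$. $\square$

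### C.2 Efficient policies

Call a block arm $\sigma$ *good* if $\sigma^{\mathsf T}g\ge k/5$. The inequality $\rho(a)\rho(b)\le e^{\min(a,b)}\le e^{(a+b)/2}$ and (3) show that, when $u_0,v_0\le-0.28k$, every other block arm has click probability at most $e^{-0.08k}$.

A block becomes *solved* in the first round in which one of its good arms is played. Let $J=\lceil B/20\rceil$, and let $\mathcal S$ be the event that at least $J$ blocks are solved within $T$ rounds.

**Lemma 3.** Under Assumption 1, $\mathbb P(\mathcal S)=o(1)$ for every efficient policy.

*Proof.* With probability $1-o(1)$, we have $r\in[n^{-2},n]^n$, $u_0,v_0\le-0.28k$, and $\sum_{i\in I}r_i^2\le k$ for all blocks. These conditions involve only $\Lambda$. Fix such a $\Lambda$, so that $s$ remains uniform.

With $\theta^*$ hardwired, a polynomial-size circuit can simulate the policy and test $\mathcal S$. By Proposition 1(b) with $P(n)\ge nT$, we may draw $G$ from $\mathcal D_r$. Fix $G$ and $W$, and generate the clicks from uniform variables as in Lemma 1.

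Consider a *modified run* with two changes. Sum probes are answered as if the sign vector were $w(s)$. Arms of a block receive no clicks before the round in which that block becomes solved. The modified run differs from the original with probability at most $T(1/P(n)+e^{-0.08k})=o(1)$. It therefore suffices to bound the probability of $\mathcal S$ in the modified run.

Fix the offered sets, the uniform variables and the policy's coins. A *script* consists of a vector $w\in W$ and rounds $t_1<\dots<t_J\le T$ in which distinct blocks $I_1,\dots,I_J$ are offered. In the run defined by a script, clicks are generated as follows:

- Probes are answered as if the sign vector were $w$.
- Arms of $I_j$ receive their true clicks from round $t_j$ onward.
- All other plays of block arms receive no click.

In this run, the arm played in round $t_j$ depends on $s$ only through the coordinates in $I_1\cup\dots\cup I_{j-1}$. Conditioned on those coordinates, Hoeffding's inequality shows that the arm is good with probability at most
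$$\exp\Big(-\frac{(k/5)^2}{2\sum_{i\in I_j}r_i^2}\Big)\le e^{-k/50}.$$
So all $J$ of these arms are good with probability at most $e^{-kJ/50}$.

Now suppose $\mathcal S$ occurs in the modified run. Form the script consisting of $w(s)$ and the first $J$ rounds in which a block becomes solved. Its run agrees with the modified run through round $t_J$, so its $J$ arms are all good. A union bound over scripts bounds the probability of $\mathcal S$ in the modified run by
$$e^{\varepsilon n}\,T^J e^{-kJ/50}\le e^{\varepsilon n-kJ/100}\le e^{\varepsilon n-n/4000}=o(1).$$
Here we used $T\le e^{k/100}$ and $kJ\ge kB/20\ge n/40$. $\square$

We now count the policy's expected clicks, by type of round.

- Probe rounds contribute at most $T/n$.
- Block arms that are not good contribute $o(T)$.
- Rounds in which a new block becomes solved contribute at most $B\le n=o(T)$.
- Rounds that offer a previously solved block contribute at most $T(1/20+\mathbb P(\mathcal S))$. This holds because the offered block is independent of the past, and fewer than $B/20$ blocks are solved outside $\mathcal S$.

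The total is $(0.05+o(1))T$. Playing the best offered arm yields $(1-o(1))T$ expected clicks. Hence the Bayesian regret is at least $0.9T$. $\square$

## Appendix D Proof of Theorem 2

### D.1 Exact Thompson sampling

This is the information-ratio argument of [22, 23]. Condition on $G$, the history and the offered pair. Let $p_a$ be the posterior probability that arm $a$ is optimal, with uniform tie-breaking. It is also the probability that $a$ is played. Let $\bar f(a)$ and $V_a$ be the posterior mean and variance of $f_{\theta^*}(a)$. The conditional regret is
$$\sum_a\mathbb E\big[\mathbf 1\{a\text{ optimal}\}(f_{\theta^*}(a)-\bar f(a))\big]\le\sum_a\sqrt{p_aV_a}\le\Big(2\sum_ap_aV_a\Big)^{1/2}.$$
By Pinsker's inequality, $2\sum_ap_aV_a$ is at most the information that the round provides about $\theta^*$. The chain rule and the Cauchy–Schwarz inequality bound the Bayesian regret by $\sqrt{T\,\mathcal I}$, where $\mathcal I$ is the mutual information between $\theta^*$ and the full history, given $G$.

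Let $L$ be the likelihood of the observed clicks and $Q_0$ the prior. Then $\mathcal I=\mathbb E[\log L(\theta^*)-\log\int L\,dQ_0]$. The derivatives of $\log f$ and $\log(1-f)$ with respect to either logit are at most one in absolute value. The contexts lie in the unit ball, so $\log L$ is $T$-Lipschitz. With $Q=N(\theta^*,T^{-2}I_d)$, Jensen's inequality gives
$$\mathcal I\le\mathbb E\Big[\log L(\theta^*)-\int\log L\,dQ+\mathrm{KL}(Q\,\|\,Q_0)\Big]\le\sqrt d+d\log T+\frac d{2T^2}\le d(2+\log T).\qquad\square$$

### D.2 Efficient sampling policies

Call $\tilde\theta$ *faithful* if, for all $\mathbf x,\mathbf x'\in\mathcal A$,
$$f_{\theta^*}(\mathbf x)\ge f_{\theta^*}(\mathbf x')+\mu\quad\Longrightarrow\quad f_{\tilde\theta}(\mathbf x)>f_{\tilde\theta}(\mathbf x').$$
A faithful parameter orders the arms correctly. The next lemma shows that it must also predict the click probabilities of the probes. Its $O(\cdot)$ terms hide absolute constants.

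**Lemma 4.** Suppose $u_0,v_0\in[2,4]$ and $\|u\|_\infty,\|v\|_\infty\le n$. Then every faithful $\tilde\theta\in\mathbb R^d$ satisfies $|f_{\tilde\theta}-f_{\theta^*}|=O(\mu)$ on all probes.

*Proof.* Put $\lambda=\tilde u_0/u_0$ and $\lambda'=\tilde v_0/v_0$. We name a calibration arm by its true logits $(a,b)$. These form a grid that contains the origin, has spacing at most $4\mu$, and covers $[-0.99,0.99]^2$. Under $\tilde\theta$, the same arm has logits $(\lambda a,\lambda'b)$.

Let $\mathbf x$ be any arm with $f_{\theta^*}(\mathbf x)=\rho(y)/2$ and $|y|\le0.9$. Choose grid values $a_-\in[y-15\mu,y-11\mu]$ and $a_+\in[y+11\mu,y+15\mu]$. The slope of $\rho/2$ exceeds $1/11$ on $[-1,1]$. Comparing $\mathbf x$ with the arms $(a_\pm,0)$ therefore gives
$$\rho(\lambda a_-)/2<f_{\tilde\theta}(\mathbf x)<\rho(\lambda a_+)/2 .$$
It follows that $\lambda>0$ and
$$f_{\tilde\theta}(\mathbf x)=\tfrac12\rho\big(\lambda(y+O(\mu))\big).\tag{4}$$
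We apply (4) to three calibration arms to show that $\lambda=1+O(\mu)$.

First take the arm nearest to $(0,\frac12)$, with logits $(0,b)$. Here $y=b$, and (4) gives $\lambda'=\lambda(1+O(\mu))$.

Next take the arm nearest to $(\frac14,\frac14)$, for which $y\approx0.54$. By (4), its click probability under $\tilde\theta$ is below $1/2$. If $\lambda>4$, both of its logits under $\tilde\theta$ would exceed $0.9$, and $\rho(0.9)^2>1/2$. Hence $\lambda\le4$.

Finally take the arm nearest to $(\frac12,-\frac12)$. The function $\Phi(a,b)=\rho^{-1}(2\rho(a)\rho(b))$ is Lipschitz near the segment $\{(t,-t):0\le t\le2\}$, and $\Phi(t,-t)=-\log\cosh t$. For this arm, $y=-\log\cosh\frac12+O(\mu)$. Its logits under $\tilde\theta$ are $(\lambda/2,-\lambda/2)+O(\lambda\mu)$. Substituting into (4) and dividing by $\lambda$ gives
$$\frac{\log\cosh(\lambda/2)}{\lambda}=\log\cosh\tfrac12+O(\mu).$$
The left side equals $\frac12\int_0^1\tanh(\lambda t/2)\,dt$. Its derivative in $\lambda$ is at least $\operatorname{sech}^2(2)/8$ on $(0,4]$. Thus $\lambda=1+O(\mu)$.

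Every probe has true click probability $1/4+o(1)$, so (4) applies to it and proves the claim. $\square$

Fix a round $t\le T$. Consider the event that $u_0,v_0\in[2,4]$, that $\min_ir_i\ge n^{-2}$, and that the conclusion of Lemma 2 holds. Its probability is at least an absolute constant $c_2>0$.

On this event, suppose $\tilde\theta_t$ is faithful. By Lemma 4 and the choice $\mu=\beta/n$, it matches all probes to within $\beta$. Lemma 2 then gives $\operatorname{sign}(\tilde u-\tilde v)=s$.

Only the sum probes depend on $s$, so Lemma 1 applies to this instance. It shows that $\operatorname{sign}(\tilde u-\tilde v)=s$ has probability $o(1)$, uniformly in $t$. Hence $\tilde\theta_t$ is unfaithful with probability at least $c_2/2$.

An unfaithful parameter reverses or ties some pair of arms whose true gap is at least $\mu$. The set $\mathcal A_t$ is drawn independently of $\tilde\theta_t$, so this pair is offered with probability $2/|\mathcal A|^2$. The worse arm is then played with probability at least $1/2$. The expected regret in each round is therefore at least
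$$\frac{c_2\,\mu}{2|\mathcal A|^2}\ge\frac{c_2\,\mu^5}8\ge d^{-c_0}$$
for a sufficiently large absolute constant $c_0$. $\square$

## Appendix E Proof of Theorem 3

**Lemma 5.** A continuous function $F:\mathbb R^p\to\mathbb R$ that is monotone along every line is a monotone generalized linear model.

*Proof.* Assume $F$ is not constant, and let $\inf F<c<\sup F$. The sets $\{F<c\}$ and $\{F>c\}$ are nonempty, open and convex. They therefore lie strictly on opposite sides of a hyperplane $H_c$, on which $F=c$. Hyperplanes for different values of $c$ are disjoint, so they share a normal vector $\omega$. If $F(y)<F(y')$, some $H_c$ strictly separates $y$ from $y'$, so $\omega^{\mathsf T}y\ne\omega^{\mathsf T}y'$. Thus $F$ is a function of $\omega^{\mathsf T}y$. This function is monotone by hypothesis. $\square$

**A local extremum.** By Lemma 5, the restriction of $F$ to some line is not monotone. It has a local extremum, which has finite even order $2\nu$ because $F$ is analytic. After rescaling the direction $\omega$ of the line, we can write
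$$F(y_0+t\omega)=F(y_0)\pm\psi(t)^{2\nu}\qquad\text{for }|t|\le\tau .$$
Here $\tau>0$ and $\psi$ is analytic, with $\psi(0)=0$, $\psi'(0)=1$ and $\frac12\le\psi'\le2$ on $[-\tau,\tau]$.

**The instance.** Put $n=d$. Keep $G$ and $\gamma$ from Section 4.1, and redefine $\alpha=1/(n^3R)$ and $\mu=\alpha\gamma n^{-6}$. The arm with *index* $x^{\mathsf T}\theta+h$ is $(X,b)=(\omega x^{\mathsf T},y_0+h\omega)$. The arm set has three types:

- *Coordinate arms*, with index $\alpha\theta_i$ for $i\le n$.
- *Sum arms*, with index $\tau/2+\alpha G_j\theta$ for $j\le\ell$.
- *Constant arms*, with index $h\in\mu\mathbb Z\cap[0,\tau]$.

Each round offers two independent uniform arms, and $|\mathcal A|$ is polynomial in $d$. With finitely many arms and rewards in $[0,1]$, Thompson sampling has Bayesian regret $O(|\mathcal A|+\sqrt{|\mathcal A|T\log T})$ under any prior [21, Proposition 2]. This proves (i).

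**Hidden signs.** With probability $1-o(1)$, every $i$ satisfies $|\alpha\theta_i^*|\le\tau$ and $L_i:=|\psi(\alpha\theta_i^*)|\le\alpha\log n$. On this event let $\Lambda=(L_i)_{i\le n}$, and otherwise let $\Lambda=\theta^*$. Given a value of $\Lambda$ of the first kind, the coordinates $\theta_i^*$ are independent, and each takes one of the two values
$$\theta_i^\pm=\psi^{-1}(\pm L_i)/\alpha=:m_i\pm r_i .$$
Write $\theta^*=m+r\circ s$. We check the three conditions of Lemma 1.

- We have $|\theta_i^\pm|\le2\log n$. The two values have opposite signs, so $r_i\ge|\theta^*_i|/2$. Thus $r\in[n^{-2},n]^n$ with probability $1-o(1)$.
- Taylor's theorem gives $\theta_i^++\theta_i^-=O(\alpha\log^2n)$. The conditional odds of the two values are therefore
$$\exp\Big(\frac{(\theta_i^-)^2-(\theta_i^+)^2}2\Big)\frac{\psi'(\alpha\theta_i^-)}{\psi'(\alpha\theta_i^+)}=1+o(1).$$
So each sign vector has conditional probability at most $(2/3)^n$.
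- Only the sum arms depend on $s$. Their indices stay within $1/n$ of $\tau/2$, so their click probabilities are $O(\alpha)$-Lipschitz in $G(r\circ s)$.

**Faithful parameters reveal the signs.** If $\|\theta\|_\infty\le R$, all indices lie in $[-\tau,\tau]$. Define the *level* of an arm as $|\psi(\text{index})|$. The click probability is a strictly monotone function of the level. Levels that differ by at least $\mu$ give click probabilities that differ by at least $\mu^{2\nu}$. Define faithfulness as in Appendix D.2, with $\mu^{2\nu}$ in place of $\mu$.

The levels of the constant arms do not depend on the parameter. They form a grid that starts at zero, has spacing at most $2\mu$, and reaches $\psi(\tau)-2\mu$. Consider a coordinate or sum arm with true level $L$. Some constant arm has level in $[L+\mu,L+3\mu]$. If $L\ge3\mu$, another has level in $[L-3\mu,L-\mu]$. Levels are nonnegative, so under any faithful $\tilde\theta$ with $\|\tilde\theta\|_\infty\le R$, the level of this arm is within $3\mu$ of $L$.

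Put $\zeta=6\mu/\alpha$. The coordinate arms show that each $\tilde\theta_i$ is within $\zeta$ of $\theta_i^+$ or $\theta_i^-$. The sum arms have positive indices, so they show that $\|G(\tilde\theta-\theta^*)\|_\infty\le\zeta$. On the event of Proposition 1(a),
$$\|\tilde\theta-\theta^*\|_\infty\le3n^2\zeta/\gamma=18n^{-4}<\min_ir_i .$$
Hence $\operatorname{sign}(\tilde\theta-m)=s$.

By Lemma 1, the parameter $\tilde\theta_t$ of an efficient sampling policy is therefore unfaithful with probability $1-o(1)$, uniformly in $t\le T$. As in Appendix D.2, each round has expected regret at least $\mu^{2\nu}/(2|\mathcal A|^2)\ge d^{-c}$, where $c$ depends only on $F$ and $R$. This proves (ii). $\square$
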